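# Block-Coordinate Descent with Adaptivity to Local Smoothness: A Counterexample and a Short Repair

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Wang and Yin states that their adaptive block-coordinate method, A-BCGD-n, converges in expectation at an ergodic $\mathcal O(1/K)$ rate on locally smooth convex functions. No proof of this theorem at full strength exists, simpler or otherwise, because the theorem is false. Its explicit bound fails on a quadratic in two variables. For every number of blocks $s\ge2$, we construct a $C^\infty$ convex function on which the expected gradient and the expected ergodic error are both unbounded. We then give short proofs of two true statements. With one block the theorem holds, with its constants, by completing one square. With any number of blocks, and under the original assumptions, a modified method attains $\mathcal O(1/K)$ at the last iterate.

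## 1 Introduction

Block-coordinate gradient descent (BCGD) updates one group of variables at a time, and different groups may need very different stepsizes. For the full gradient method, Malitsky and Mishchenko [4] showed that the rule

$$\alpha_{i+1}=\min\left\{\alpha_i\sqrt{1+\frac{\alpha_i}{\alpha_{i-1}}},\ \frac{\|x_i-x_{i-1}\|}{2\|\nabla f(x_i)-\nabla f(x_{i-1})\|}\right\}\tag{1}$$

converges on every locally smooth convex function that has a minimizer. Wang and Yin [11] run one copy of (1) per block. Their main result, [11, Theorem 3.1], asserts that the guarantee carries over.

Their proof rests on the inequality

$$\langle[\nabla f(x)]_\sigma,[x^*-x]_\sigma\rangle\le f^*-f(x),\tag{2}$$

which is (9) in [11]. Convexity gives (2) only after the left side is summed over all blocks $\sigma$. The proof also uses the stepsize bound $\alpha\ge1/(2L)$, which can fail when the other blocks change the gradient of block $\sigma$.

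These gaps cannot be filled. We show that the theorem is

1. **true for one block**, with a proof of a few lines (Theorem 3.1);
2. **false for two or more blocks**: the rate and the gradient limit fail (Theorem 3.2), and so does the explicit inequality (Example 4.1);
3. **repairable by changing the method**: the rate and the gradient limit hold for a modified method, with no added assumption on $f$ (Theorem 3.3).

Section 3.2 treats A-BCGD-n and Section 3.3 the modified method. Section 4 gives two examples that can be checked by hand. The proofs are in the Appendix and use no result from the cited papers.

## 2 Related Work in Literature

### 2.1 Adaptive first-order methods

The one-block theorem and its energy function are due to [4]. The analysis was streamlined in [5], and proximal versions appear in [3, 5]. Our one-block proof compresses these arguments. A single identity replaces the Cauchy–Schwarz and Young steps of [4, Lemma 1] and the monotonicity lemma of [5, Section 2.1]. The work [5] also shows that (1) can diverge if its first term is dropped. Our counterexample keeps both terms.

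### 2.2 Block-coordinate descent

Nesterov [6] and Richtárik and Takáč [9] established rates for randomized BCGD under global smoothness. From them we take quadratic regularization and the recursion $e_{k+1}\le e_k-ce_k^2$. Doubling and halving coordinate stepsizes using derivatives alone also goes back to [6]. Halving a regularization weight in stages is a known device; see [1].

Recent guarantees for adaptive methods concern other algorithms. They include almost sure subsequential convergence under local smoothness [8], and $\mathcal O(1/K)$ rates for linesearch under global smoothness and a bounded sublevel set [7]. A block version of AdaGrad is analyzed in [10], and a cyclic method for variational inequalities in [12].

Bolte and Pauwels [2] build counterexamples, including one for exact block minimization, by fitting a smooth convex function to prescribed geometric data. We follow that strategy with a more elementary construction. We know of no earlier correction or refutation of [11].

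## 3 Algorithm Development

### 3.1 Notation

Throughout, $f:\mathbb R^p\to\mathbb R$ is convex and has a minimizer $x^*$, with $f^*=f(x^*)$. It is locally smooth, meaning that $\nabla f$ is Lipschitz on bounded sets. The coordinates are split into $s$ blocks, and $[x]_\sigma$ is $x$ with all entries outside block $\sigma$ set to zero.

### 3.2 A-BCGD-n

We restate Algorithm 1 of [11]. Each block stores its last stepsize $\alpha^\sigma$, its last stepsize ratio $\theta^\sigma$, and the point $\xi^\sigma$ from which it last moved.

**Algorithm 1** A-BCGD-n

- **Input:** $x_{-1}\in\mathbb R^p$, $\alpha_0>0$, $N\ge2$.
- Set $x_0=x_{-1}-\alpha_0\nabla f(x_{-1})$, and $(\alpha^\sigma,\theta^\sigma,\xi^\sigma)=(\alpha_0,+\infty,x_{-1})$ for all $\sigma$.
- For $k=0,1,\dots$, draw $\sigma=\sigma(k)$ uniformly from $\{1,\dots,s\}$, and for $i=Nk,\dots,Nk+N-1$ do

$$\begin{aligned}
\alpha&\leftarrow\min\left\{\alpha^\sigma\sqrt{1+\theta^\sigma},\ \frac{\|[x_i-\xi^\sigma]_\sigma\|}{2\|[\nabla f(x_i)-\nabla f(\xi^\sigma)]_\sigma\|}\right\},\\
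x_{i+1}&\leftarrow x_i-\alpha[\nabla f(x_i)]_\sigma,\qquad(\alpha^\sigma,\theta^\sigma,\xi^\sigma)\leftarrow(\alpha,\alpha/\alpha^\sigma,x_i).
\end{aligned}$$

As in [4], a quotient with zero denominator is read as $+\infty$. If both terms are infinite, any positive stepsize is allowed, and we take $\alpha_0$.

Fix $K$, and number the updates of block $\sigma(K)$ in outer iterations $0,\dots,K$ by $t=1,\dots,T$. Let update $t$ start from the point $\xi_t$ with stepsize $\alpha_t$, and put $\theta_t=\alpha_t/\alpha_{t-1}$. Define

$$w_t=\alpha_t(1+\theta_t)-\alpha_{t+1}\theta_{t+1}\quad(t<T),\qquad w_T=\alpha_T(1+\theta_T).$$

The first term of the stepsize rule gives $w_t\ge0$. Set

$$C_K=\sum_{t=1}^Tw_t=\alpha_1\theta_1+\sum_{t=1}^T\alpha_t,\qquad\tilde x_K=\frac1{C_K}\sum_{t=1}^Tw_t\xi_t.$$

These are $C_{NK+N}$ and $\tilde x_{NK+N}$ of [11]. The sums printed there also have a term for outer index $-1$. We omit it because it involves $\theta_0=+\infty$ and nonexistent iterates before $x_{-1}$.

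**Claim** ([11, Theorem 3.1]). *Algorithm 1 satisfies $\mathbb E[\nabla f(x_i)]\to0$ and, for all $K$,*

$$\mathbb E[f(\tilde x_K)-f^*]\le\frac{\frac1{2s}\|x_0-x^*\|^2+\frac1{4s}\|x_0-x_{-1}\|^2+\mathbb E[\alpha_1\theta_1](f(x_{-1})-f^*)}{\mathbb E[C_K]}=\mathcal O\Big(\frac1K\Big).\tag{3}$$

The next two theorems show that the Claim is valid exactly when $s=1$.

**Theorem 3.1** (due to [4]). *The Claim holds for $s=1$.*

**Theorem 3.2.** *Let $s\ge2$, $N\ge2$ and $\alpha_0>0$. There exist a $C^\infty$ convex function $f:\mathbb R^{2s}\to\mathbb R$ with a minimizer, and a point $x_{-1}$, such that Algorithm 1 with blocks of size two has positive stepsizes on every sample path and*

$$\lim_{i\to\infty}\big\|\mathbb E[\nabla f(x_i)]\big\|=\infty,\qquad\limsup_{K\to\infty}\mathbb E[f(\tilde x_K)-f^*]=\infty.$$

The idea is that the stepsize rule sees only the active block of the gradient. Along one sequence of block choices, we make the iterates follow an outward square spiral. Each side lies strictly beyond all earlier points, so $f$ can rise arbitrarily steeply across it, in a direction that belongs to an idle block. This growth outweighs the small probability of the sequence.

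The proximal result [11, Theorem 3.3] contains (3) as the case of a zero nonsmooth term, so it is false as well.

### 3.3 Anchored BCGD

We make two changes. First, the curvature condition in (1) is tested on the step about to be taken, which forces descent. Second, a vanishing quadratic term keeps every sample path in one fixed ball, even if the sublevel sets of $f$ are unbounded. Write

$$f_\varepsilon(x)=f(x)+\frac\varepsilon2\big(1+\|x-x_0\|^2\big).$$

**Algorithm 2** Anchored BCGD

- **Input:** $x_0\in\mathbb R^p$, $\alpha_0>0$, $N\ge1$.
- Set $x=x_0$, $\varepsilon=1$, and $\alpha^\sigma=\alpha_0$ for all $\sigma$.
- For $k=0,1,\dots$, draw $\sigma$ uniformly from $\{0,1,\dots,s\}$.
  - If $\sigma=0$ and $\|\nabla f_\varepsilon(x)\|\le\varepsilon$, halve $\varepsilon$.
  - If $\sigma\ge1$, repeat $N$ times:
    1. Set $g=[\nabla f_\varepsilon(x)]_\sigma$ and double $\alpha^\sigma$.
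    2. While $\|[\nabla f_\varepsilon(x-\alpha^\sigma g)]_\sigma-g\|>\frac12\|g\|$, halve $\alpha^\sigma$.
    3. Set $x\leftarrow x-\alpha^\sigma g$.
  - Set $x_{k+1}=x$.

This method keeps one adaptive stepsize per block and needs neither function values nor smoothness constants. Unlike Algorithm 1, it backtracks and occasionally evaluates a full gradient.

**Theorem 3.3.** *Let $R=2+\|x_0-x^*\|^2+f(x_0)-f^*$. Let $L$ be a Lipschitz constant of $\nabla f$ on the closed ball of radius $2\sqrt{2R}$ about $x_0$, and let $\underline\alpha=\min\{\alpha_0,\frac1{4(L+1)}\}$. Then for all $K\ge1$, Algorithm 2 satisfies*

$$\frac{\mathbb E\|\nabla f(x_K)\|^2}{4(L+1)}\le\mathbb E[f(x_K)-f^*]\le\frac{2(s+1)R^2}{\underline\alpha K}.$$

*Computing $x_K$ takes at most $(3N+1)K+s\log_2(\alpha_0/\underline\alpha)$ block gradients in expectation.*

## 4 Numerical Examples

Both examples are exact computations with two scalar blocks $u,v$ and with $x^*=0$.

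**Example 4.1 (the inequality in (3) fails).** Take

$$f(u,v)=2u^2+\tfrac14v^2,\qquad x_{-1}=(1,2),\qquad\alpha_0=1,\qquad N=2,\qquad K=0.$$

Then $f(x_{-1})=3$ and $x_0=(-3,1)$. Every stepsize of block 1 is $\frac18$, every stepsize of block 2 is $1$, and no denominator vanishes. Hence $\mathbb E[\alpha_1\theta_1]=\frac{65}{128}$ and $\mathbb E[C_0]=\frac{209}{128}$. The bound in (3) equals

$$\frac{\frac{10}4+\frac{17}8+\frac{195}{128}}{\frac{209}{128}}=\frac{787}{209}<4.$$

With probability $\frac12$ block 2 is drawn. Then $\tilde x_0$ has $u=-3$, so $f(\tilde x_0)\ge18$. The left side of (3) is therefore at least $9$. At $x_0$ with $\sigma=2$, inequality (2) reads $-\frac12\le-\frac{73}4$.

**Example 4.2 (stepsizes have no positive lower bound).** Take $f(u,v)=\frac12(u-v)^2+\frac12v^2$ and $x_{-1}=(1,1)$, so that $x_0=(1,1-\alpha_0)$. If block 1 is drawn first, its stepsize is $0/(2\alpha_0)=0$. It then stays zero, whatever finite nonnegative value is assigned to $\theta=0/0$. Thus $u=1$ forever with probability at least $\frac12$, although $f$ is a strongly convex quadratic.

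## 5 Conclusion

The convergence theorem for A-BCGD-n holds for one block and fails for every larger number of blocks. Its rate and gradient limit can be recovered under the same assumptions, but with a different method and a different constant. Theorem 3.2 concerns expectations, as the Claim does. We leave open whether A-BCGD-n converges almost surely when its stepsizes stay positive, and we have not treated a proximal version of Algorithm 2.

## A Proofs

### A.1 Proof of Theorem 3.1

Write $g_i=\nabla f(x_i)$, $d_i=x_i-x_{i-1}=-\alpha_ig_{i-1}$ and $\delta_i=f(x_i)-f^*$. By convexity, $b_i:=\langle g_i,x_i-x^*\rangle-\delta_i\ge0$. Multiply the identity

$$\tfrac34\|g_i\|^2=\|g_i-g_{i-1}\|^2+\langle g_i,g_{i-1}\rangle-\|g_{i-1}-\tfrac12g_i\|^2$$

by $\alpha_{i+1}^2$ and drop the last square. The stepsize rule and the convexity bound $\alpha_i\langle g_i,g_{i-1}\rangle=\langle g_i,x_{i-1}-x_i\rangle\le\delta_{i-1}-\delta_i$ give

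$$\tfrac34\|d_{i+1}\|^2\le\tfrac14\|d_i\|^2+\alpha_{i+1}\theta_{i+1}(\delta_{i-1}-\delta_i).$$

Add the expansion

$$\tfrac12\|x_{i+1}-x^*\|^2=\tfrac12\|x_i-x^*\|^2-\alpha_{i+1}(\delta_i+b_i)+\tfrac12\|d_{i+1}\|^2$$

and sum over $0\le i<T=N(K+1)$:

$$\tfrac12\|x_T-x^*\|^2+\sum_{t=1}^T(w_t\delta_{t-1}+\alpha_tb_{t-1})\le\tfrac12\|x_0-x^*\|^2+\tfrac14\|d_0\|^2+\alpha_1\theta_1\delta_{-1}.$$

Since $\xi_t=x_{t-1}$, Jensen's inequality yields the bound in (3).

The last display holds for every $T\ge1$, so the iterates lie in a ball about $x^*$, which we take to have radius at least $1$. Let $L$ be a Lipschitz constant of $\nabla f$ there. By induction $\alpha_t\ge\min\{\alpha_0,1/(2L)\}$. Hence $C_K=\Omega(K)$ and $b_i\to0$. Finally, for any unit vector $e$ and $\gamma\in(0,1]$,

$$\tfrac12L\gamma^2\ge f(x^*+\gamma e)-f^*\ge\gamma\langle g_i,e\rangle-b_i.$$

So $\limsup_i\|g_i\|\le L\gamma/2$ for every such $\gamma$, and $g_i\to0$. □

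### A.2 Proof of Theorem 3.2

Running the method on $f/\alpha_0$ with initial stepsize $\alpha_0$ gives the same iterates and averages as running it on $f$ with initial stepsize $1$. So assume $\alpha_0=1$. Denote the coordinates of block $\sigma$ by $(y_\sigma,z_\sigma)$. We first prescribe a path and then fit $f$ to it.

**Step 1: the path.** Put $\tau_1=\sqrt2/4$, $\tau_{t+1}=\sqrt{1+\tau_t}$ and $\pi_t=\tau_1\cdots\tau_t$. Then $\tau_t<2$ for all $t$, and $\tau_t\ge\sqrt2$ for $t\ge3$. Fix a multiple $n$ of $N$ with $\lambda:=\pi_n\ge4$, and set

$$a=\frac{\pi_1+\dots+\pi_n}{1+\lambda}\ge\frac{\lambda/2+\lambda}{1+\lambda}\ge1.$$

Let every block of $x_{-1}$ be $(a-1,0)$, let every block of $c_0$ be $(-1,1)$, and start the path at $x_0=x_{-1}-c_0$.

The path consists of legs $j=1,2,\dots$. Write $j=2r+\sigma$ with $r\ge0$ and $\sigma\in\{1,2\}$. Leg $j$ makes $n$ updates of block $\sigma$, with block gradient $((-1)^r,1)$ and stepsizes $\lambda^r\pi_1,\dots,\lambda^r\pi_n$. It therefore moves $y_\sigma$ monotonically from $(-\lambda)^ra$ to $(-\lambda)^{r+1}a$.

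Let $P_j$ be the set of the $n$ points from which these updates start. Also let $P_0=\{x_{-1}\}$ and $P_{-1}=\{q\}$, where $q$ is $x_{-1}$ with $z_1$ lowered by $2$. Define

$$h_{2r+1}(x)=(-1)^ry_2-\lambda^ra,\qquad h_{2r+2}(x)=(-1)^{r+1}y_1-\lambda^{r+1}a.$$

The function $h_j$ does not involve the block moved by leg $j$, and

$$h_j=0\ \text{ on }P_j,\qquad h_j\le-1\ \text{ on }P_{-1}\cup\dots\cup P_{j-1}.\tag{4}$$

For $j=1$ this is immediate. For $j\ge2$, $h_j$ increases to $0$ along leg $j-1$, and its last increment is at least $\lambda$. Before that leg, the coordinate in $h_j$ has absolute value at most $1/\lambda$ times its absolute value on $P_j$, so $h_j\le-(\lambda-1)a$.

**Step 2: the averages.** For odd $j$, let $m_j$ be the average $\tilde x_K$ computed from the prescribed points and stepsizes at the end of leg $j+4$. We claim that

$$h_j(m_j)\ge0.\tag{5}$$

Write $j+4=2r+1$, and let $S$ be the sum of the stepsizes of that leg. The stepsizes of the earlier legs of block 1 sum to at most $S/(\lambda-1)\le S/3$. Hence $C_K\le\tau_1^2+\frac43S$, while the weights of the last leg telescope to $\lambda^r\tau_1^2+S$. The last leg thus carries at least $\frac34$ of the total weight.

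On that leg $(-1)^ry_2=\lambda^ra$, and at earlier points $|y_2|\le\lambda^ra$. So at $m_j$ we have $(-1)^ry_2\ge\frac12\lambda^ra\ge\lambda^{r-2}a$, which is (5).

**Step 3: the function.** For $j=2r+\sigma$, let $c_j$ have every block equal to $((-1)^r,1)$, except that its $z_{3-\sigma}$ entry is $s^{jn}$. Define

$$\ell_0(x)=1+\langle c_0,x-x_{-1}\rangle,\qquad\ell_j(x)=\langle c_j,x\rangle+M_j\big(h_j(x)+\tfrac12\big)\quad(j\ge1).$$

Let $U_j$ be the closed $\eta$-neighborhood of $P_j$, where $\eta=1/(2s)\le\frac14$. Since $\eta\|c_0\|<1$, we have $\ell_0>0$ on $U_0$ and $\ell_0<0$ on $U_{-1}$. By (4), $h_j+\frac12$ is at least $\frac14$ on $U_j$ and at most $-\frac14$ on every earlier $U_i$. These sets are compact. Using (5) as well, we can choose $M_1,M_2,\dots$ in turn so large that:

- (a) $\ell_j>\max\{0,\ell_0,\dots,\ell_{j-1}\}$ on $U_j$, and $\ell_j<0$ on $U_{-1}\cup\dots\cup U_{j-1}$;
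- (b) $M_j\ge\|c_j\|$;
- (c) $\ell_j(m_j)\ge s^{(j+4)n}$ if $j$ is odd.

Set $F=\sup\{0,\ell_0,\ell_1,\dots\}$. By (b), $\ell_j(x)\le M_j(\|x\|+h_j(x)+\frac12)$, which is negative on any given bounded set once $j$ is large. So $F$ is locally a maximum of finitely many affine functions. By (a), $F=\ell_j$ on $U_j$ for $j\ge0$, and $F=0$ on $U_{-1}$.

Let $f=F*\varphi$, where $\varphi$ is an even $C^\infty$ probability density that is positive exactly on the open ball of radius $\eta$ about $0$. Then $f$ is convex and $C^\infty$, hence locally smooth. Jensen's inequality gives $f\ge F\ge0$. Moreover,

$$f^*=f(q)=0,\qquad\nabla f=\nabla\ell_j\ \text{ on }P_j\quad(j\ge0).$$

Every $\ell_j$ has slope at least $1$ in every coordinate $z_\sigma$. Since $\nabla f=(\nabla F)*\varphi$, for every $\sigma$ we get

$$\partial_{z_\sigma}f\ge0\ \text{ everywhere},\qquad\partial_{z_\sigma}f>0\ \text{ wherever }f>0.\tag{6}$$

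**Step 4: all stepsizes are positive.** Consider a first zero stepsize on any sample path. Its numerator $\alpha^\sigma\|[\nabla f(\xi^\sigma)]_\sigma\|$ vanishes, so $\xi^\sigma$ is a minimizer by (6). All later iterates then equal $\xi^\sigma$. The denominator therefore vanishes too and the quotient is $+\infty$, a contradiction.

**Step 5: the method follows the path.** Let $E_j$ be the event that the first $jn/N$ sampled blocks are those prescribed by legs $1,\dots,j$. Then $\mathbb P(E_j)=s^{-jn/N}\ge s^{-jn/2}$. On $E_j$ the method traces these legs, by induction on the updates:

- At the start of leg $2r+\sigma$, the previous update of block $\sigma$ had stepsize $\lambda^r$ and block gradient $(-(-1)^r,1)$. For $r=0$ this is the initial full step. The quotient is $\sqrt2\lambda^r/(2\cdot2)=\lambda^r\tau_1$, and it is the smaller term.
- Within a leg the block gradient is constant. The first term is then the smaller one, and the ratios are $\tau_2,\dots,\tau_n$.

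**Step 6: divergence.** Let $j=2r+\sigma$ and $(j-1)n\le i<jn$. On $E_j$ we have $x_i\in P_j$. By (6) the other sample paths contribute nonnegatively, so

$$\|\mathbb E[\nabla f(x_i)]\|\ge\mathbb E[\partial_{z_{3-\sigma}}f(x_i)]\ge\mathbb P(E_j)\,s^{jn}\ge s^{jn/2}.$$

For odd $j$ and $K+1=(j+4)n/N$, we have $\tilde x_K=m_j$ on $E_{j+4}$. By (c) and $f\ge\max\{0,\ell_j\}$,

$$\mathbb E[f(\tilde x_K)-f^*]\ge\mathbb P(E_{j+4})\,\ell_j(m_j)\ge s^{(j+4)n/2}.$$

Both lower bounds tend to infinity with $j$. □

### A.3 Proof of Theorem 3.3

We track one quantity, $\Phi=f_\varepsilon(x)-f^*$. It is positive and at least $f(x)-f^*$.

**Step 1: $\Phi$ never increases.** Each while loop ends, by continuity of the gradient. For an accepted step $y=x-\alpha g$, convexity and the test give

$$f_\varepsilon(x)-f_\varepsilon(y)\ge\alpha\langle[\nabla f_\varepsilon(y)]_\sigma,g\rangle\ge\tfrac\alpha2\|g\|^2.\tag{7}$$

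Halving $\varepsilon$ lowers $\Phi$ by at least $\varepsilon/4$.

**Step 2: $\Phi\le R\varepsilon$ always.** This holds initially, and block steps preserve it. Just before $\varepsilon$ is halved, the $\varepsilon$-strong convexity of $f_\varepsilon$ gives

$$\Phi\le f_\varepsilon(x^*)-f^*+\frac{\|\nabla f_\varepsilon(x)\|^2}{2\varepsilon}\le\frac\varepsilon2\big(2+\|x_0-x^*\|^2\big)\le R\,\frac\varepsilon2,$$

so it also holds afterwards.

**Step 3: stepsizes are at least $\underline\alpha$.** Put $\rho=\sqrt{2R}$ and $\Lambda=L+1$. Since $\frac\varepsilon2\|x-x_0\|^2\le\Phi\le R\varepsilon$, we have $\|x-x_0\|\le\rho$. Also $\|x^*-x_0\|\le\rho$, so $\|\nabla f(x)\|$ and $\|\nabla f_\varepsilon(x)\|$ are at most $2\rho\Lambda$.

If $\alpha\le1/(2\Lambda)$, the trial point therefore lies within $2\rho$ of $x_0$. There $\nabla f_\varepsilon$ is $\Lambda$-Lipschitz, so the step is accepted. Thus only stepsizes above $1/(2\Lambda)$ are ever halved, and $\alpha^\sigma\ge\underline\alpha$ throughout.

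**Step 4: the rate.** Condition on the state at the start of an outer iteration, and sum the decrease of $\Phi$ over the $s+1$ possible draws.

- If $\|\nabla f_\varepsilon(x)\|>\varepsilon$, the first inner steps of the draws $1,\dots,s$ contribute at least $\underline\alpha\varepsilon^2/2$, by (7).
- Otherwise the draw $0$ contributes at least $\varepsilon/4\ge\underline\alpha\varepsilon^2/2$.

Let $e_k$ be the expectation of $\Phi$ after $k$ outer iterations. Since $\varepsilon\ge\Phi/R$, Jensen's inequality gives

$$e_{k+1}\le e_k-ce_k^2,\qquad c=\frac{\underline\alpha}{2(s+1)R^2}.$$

Hence $1/e_{k+1}\ge1/e_k+c$, and $\mathbb E[f(x_K)-f^*]\le e_K\le1/(cK)$.

**Step 5: gradients and cost.** The point $y=x-\nabla f(x)/(2\Lambda)$ also lies within $2\rho$ of $x_0$, so $\|\nabla f(y)-\nabla f(x)\|\le\frac12\|\nabla f(x)\|$. As in (7),

$$f(x)-f^*\ge f(x)-f(y)\ge\frac{\|\nabla f(x)\|^2}{4\Lambda}.$$

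There are at most $NK$ inner steps. Each uses one doubling and, apart from failed tests, two block gradients. Since $\alpha^\sigma\ge\underline\alpha$, at most $NK+s\log_2(\alpha_0/\underline\alpha)$ tests fail. The draws $\sigma=0$ cost $sK/(s+1)\le K$ block gradients in expectation. Adding these counts gives the stated total. □
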